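\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newenvironment{keywords}{\flushleft {\bf Keywords.}}{ }

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\vu}{\vec{u}}
\newcommand{\vv}{\vec{v}}
\newcommand{\vg}{\vec{g}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{On the Structure and Inefficiency of Non-Manipulable Random Negotiation Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

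\begin{abstract}
Barzanti and Mastroleo asked whether randomization can reconcile Pareto efficiency with non-manipulability when the {\it status quo} belongs to the negotiation domain. We answer this question negatively for $n\geq2$ parties who negotiate over $m\geq2$ continuous issues, maximize expected utility, and may declare any $C^2$ utility with negative definite Hessian. The method need not be continuous, measurable, symmetric, unanimous or ordinal.

We first prove that, if $n\leq m$, then at almost every profile (in the sense of prevalence) a non-manipulable method gives probability zero to the efficient interior settlements other than the parties' ideal points. If no party ever loses in expectation against the {\it status quo}, then at almost every profile the whole set of efficient interior settlements has probability zero.

We then characterize, for every $n\geq2$ and outside a negligible set of profiles, the non-manipulable methods whose realized settlement never harms a party. They are the superpositions of such methods on the rays leaving the {\it status quo}, with weights that do not depend on the declarations and total at most one on each open hemisphere.

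As a consequence, with an interior {\it status quo}, these methods cannot guarantee more than $1/m$ of the available gain, even to parties who share the same quadratic loss. A uniformly random direction attains this bound for ideal points near the {\it status quo}.
\end{abstract}

\begin{keywords}
Negotiation, Randomization, Manipulation, Pareto Efficiency, Status Quo, John's Equation.
\end{keywords}
\tableofcontents
\newpage

\begin{flushright}
\emph{\scriptsize The lot causeth contentions to cease, and parteth between the mighty. (Proverbs 18:18)}
\end{flushright}
\vspace{1cm}

\section{Introduction}\label{Sec1}

A negotiator who looks for joint gains has to ask the parties what they want, and a party who knows its opponents can tailor its answer. Barzanti and Mastroleo \cite{BM12a} studied this difficulty for deterministic methods on a convex domain containing the {\it status quo}. They argued that efficient methods are manipulable and that manipulation may destroy efficiency. They closed by proposing to escape the impossibility by giving up determinism, and in \cite{BM12b} they added noise to the Improving Direction Method of \cite{EVH99} for this purpose. Here we examine what such a program can achieve when truth-telling must maximize expected utility.

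The deterministic case is well understood in Social Choice theory. For continuous convex preferences, Zhou \cite{Zhou91} proved that a non-manipulable rule whose range has dimension at least two is dictatorial, and Barber\`a and Jackson \cite{BJ94} described the rules with a one-dimensional range. For random rules on finitely many alternatives, the basic results are those of Gibbard \cite{Gibbard77}, for ordinal declarations, and Hylland \cite{Hylland80}, for cardinal declarations under unanimity. Farace \cite{Farace26} has recently extended the former to a class of restricted finite domains.

On continuous issues, the closest result is due to Dutta, Peters and Sen \cite{DPS02}: with strictly convex preferences in dimension at least two, an ordinal, unanimous, non-manipulable random rule is a random dictatorship. This leaves room for several things that a negotiator would try. The method could use cardinal information, as bargaining solutions do. It could also give up unanimity and be efficient only with high probability, or only approximately.

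Two other lines of work are antecedents of our theorems. Walker \cite{Walker80} and Hurwicz and Walker \cite{HW90} showed that continuous, deterministic dominant strategy mechanisms are generically inefficient in economies with transferable utility. Hagerty and Rogerson \cite{HR87}, for bilateral trade, and Barber\`a and Jackson \cite{BJ95}, for deterministic exchange, showed that dominant strategies and voluntary participation lead to terms of trade fixed in advance. We prove a statement of each kind for arbitrary random cardinal methods on the full class of $C^2$ utilities with negative definite Hessian.

Our proofs rest on two differential identities, neither of which is new in finite dimension. Cross derivatives of smooth cardinal rules were used by Barber\`a, Bogomolnaia and van der Stel \cite{BBS98}, and Galichon \cite{Galichon21} observed that dominant strategies lead to John's equation \cite{John38}. Chen and Wang \cite{CW26}, studying linear preferences on a strictly convex frontier, derived measurability from the incentive constraints. They also used the invariance of one party's response under adding its utility to another party's. We add two ways of using these identities. The first localizes them on the Pareto set, where they conflict with the positivity of probabilities. The second combines John's equation with the restrictions on supports that vetoes impose.

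In Section \ref{Sec2} we define Random Negotiation Methods, fix the meaning of ``almost every profile'' and derive the two identities. Section \ref{Sec3} collects the examples which delimit our results.

In Section \ref{Sec4} we suppose that there are no more parties than issues. Theorem \ref{Thm:zero} shows that, at almost every profile, the efficient interior settlements of a non-manipulable method are almost surely ideal points. Even these disappear if the lottery must always be acceptable to everybody.

In Section \ref{Sec5} we allow any number $n\geq2$ of parties and let each of them reject the realized settlement, as in \cite{BM12a}. Theorem \ref{Thm:rays} reduces all non-manipulable methods of this kind, outside a negligible set of profiles, to negotiations over a single issue along directions weighted in advance. In Section \ref{Sec6} we deduce how much of the available gain they must lose.

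\section{Random Negotiation Methods}\label{Sec2}

There are $n\geq2$ parties and $m\geq2$ issues. The negotiation domain $\D\subset\RR^m$ is compact and convex, with nonempty interior $\D^\circ$, and the {\it status quo} is $0\in\D$. We write $\Delta(\D)$ for the Borel probability measures on $\D$, with the weak topology.

Let $X$ be the separable Banach space of $C^2$ functions on $\D$ that vanish at $0$. We denote its norm by $\|\cdot\|$ and the uniform norm by $\|\cdot\|_\infty\leq\|\cdot\|$. Polynomials are dense in $X$. The class of utilities is
$$\C=\{u\in X\mid \nabla^2u(x)\mbox{ is negative definite for all }x\in\D\}.$$
It is an open convex cone, stable under the addition of any concave element of $X$, in particular of any linear function. Every $u\in\C$ has a unique maximizer $\hat u\in\D$, its \emph{ideal point}, and satisfies
\begin{equation}\label{Eq:tangent}
u(x)<\nabla u(0)\cdot x\qquad\mbox{for }x\in\D\setminus\{0\}.
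\end{equation}
The set of Pareto efficient points of a profile $\vu\in\C^n$ is $\Par(\vu)$. It consists of the maximizers of the convex combinations of the $u_i$. Thus at every $x\in\Par(\vu)\cap\D^\circ$ some convex combination of the gradients $\nabla u_i(x)$ is zero.

\begin{definition}
A \emph{Random Negotiation Method} (RNM) is an arbitrary map $\M:\C^n\to\Delta(\D)$. Writing $p_f(\vu)=\int f\,d\M(\vu)$, we say that $\M$ is
\begin{enumerate}
\item \emph{non-manipulable} if $p_{u_i}(\vu)\geq p_{u_i}(v,\vu_{-i})$ for all $\vu$, $i$ and $v\in\C$;
\item \emph{acceptable} if $p_{u_i}(\vu)\geq0$ for all $\vu$ and $i$;
\item \emph{improving} if every $\M(\vu)$ is carried by $\{x\mid u_i(x)\geq0\mbox{ for all }i\}$.
\end{enumerate}
\end{definition}

An acceptable method suits parties who can commit themselves before the draw. An improving method also suits parties who can walk away after it. We use the same terms for methods defined on other product sets of utilities. A method defined on a class larger than $\C$, such as the quasi-concave class of \cite{BM12a}, restricts to an RNM.

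Suppose that $\M$ is non-manipulable. Changing one declaration at a time shows that parties with the same utility cannot gain by a joint deviation. Hence $(u,v)\mapsto\M(u,v,\ldots,v)$ is a non-manipulable $2$-party method, and
\begin{equation}\label{Eq:unan}
p_f(\vu)\leq p_f(f,\ldots,f)
\end{equation}
for every admissible utility $f$ and every profile $\vu$.

\subsection{Regular Profiles}\label{Sec2.1}

Let $\phi_1,\phi_2,\ldots$ be the nonconstant monomials. A \emph{random perturbation} is a random element $\vec h$ of $X^n$ of the form
$$h_i=\sum_k\eps_k\,\xi_{ik}\,\phi_k,$$
where $\eps_k>0$, $\sum_k\eps_k\|\phi_k\|<\infty$, and the $\xi_{ik}$ are independent and uniform on $[-1,1]$.

\begin{definition}
A Borel set $N\subset X^n$ is \emph{negligible} if $\Pr(\vg+\vec h\in N)=0$ for every $\vg\in X^n$ and every random perturbation $\vec h$. A property holds at \emph{almost every profile} if it holds on $\C^n$ outside a negligible set.
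\end{definition}

Negligible sets are shy in the sense of \cite{HSY92}. They are stable under translations and countable unions, and they have empty interior.

Let $X_d\subset X$ be the space of polynomials of degree at most $d$, where $d\geq1$. The \emph{slice of degree $d$} through $\vg\in X^n$ is $(\vg+X_d^n)\cap\C^n$, endowed with Lebesgue measure.

\begin{lemma}\label{Lem:fubini}
Fix $d$. A Borel set $N\subset\C^n$ is negligible if and only if, for all $\vg$ outside a negligible set, it meets the slice of degree $d$ through $\vg$ in a null set.
\end{lemma}

\begin{proof}
$(\Rightarrow)$ Integrate $\Pr(\vg+\vec w+\vec h\in N)=0$ over $\vec w\in X_d^n$ and use Fubini's theorem.

\noindent$(\Leftarrow)$ The coefficients of $\vec h$ of degree greater than $d$ determine the affine space $\vg+\vec h+X_d^n$. Given these coefficients, $\vg+\vec h$ has a density on that space.
\end{proof}

We call a profile \emph{regular} if $\M$ is continuous at it. The regular profiles form a Borel set on which $\M$ is a Borel map. We also introduce the \emph{shear}
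$$T_t\vu=(u_1,\;u_2+tu_1,\;u_3,\ldots,u_n),$$
which maps $\C^n$ into itself for $t\geq0$.

\begin{lemma}\label{Lem:regular}
Let $\M$ be non-manipulable and let $\phi\in X$.
\begin{enumerate}
\item[(a)] If $\vu,\vv\in\C^n$ and $v_i=u_i+s_i\phi+e_i$ with $s_i>0$ for all $i$, then
$$p_\phi(\vv)\geq p_\phi(\vu)-2\sum_i\|e_i\|_\infty/s_i.$$
\item[(b)] For each $t\geq0$, the profile $T_t\vu$ is regular for almost every $\vu$. In particular, almost every profile is regular.
\item[(c)] If $E\subset X$ is a finite-dimensional subspace containing $\phi$, then $p_\phi$ is Lebesgue measurable on $(E\cap\C)^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
When party $i$ alone passes from $u_i$ to $v_i$, the sum of its two incentive constraints says that $p_{v_i-u_i}$ does not decrease. So $p_\phi$ decreases by at most $2\|e_i\|_\infty/s_i$. Moving the parties in turn gives (a).

Let $\underline p_\phi\leq\overline p_\phi$ be the lower and upper semicontinuous envelopes of $p_\phi$. By (a), $\overline p_\phi(\vu)\leq\underline p_\phi(\vv)$ whenever $\vv-\vu=(s_1\phi,\ldots,s_n\phi)$ with all $s_i>0$. Along a line with such a direction, the open intervals $(\underline p_\phi,\overline p_\phi)$ are therefore pairwise disjoint. Thus the Borel set $N_\phi$ of discontinuities of $p_\phi$ meets the line in a countable set. By Fubini's theorem $N_\phi\cap E^n$ is null, which gives (c).

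The irregular profiles form the set $\bigcup_kN_{\phi_k}$. The shear sends the direction $(\phi_k,\ldots,\phi_k)$ to a direction of the above type. Conditioning on all coefficients of $\vec h$ except $\xi_{1k},\ldots,\xi_{nk}$, and using Fubini's theorem in $\RR^n$, we get $\Pr(T_t(\vg+\vec h)\in N_{\phi_k})=0$. This gives (b).
\end{proof}

\subsection{Two Differential Identities}\label{Sec2.2}

We write $\partial_{i,a}$ for the derivative with respect to the declaration of party $i$ in the direction $a\in X$.

\begin{lemma}\label{Lem:pde}
Let $\M$ be non-manipulable, let $E\subset X$ be a finite-dimensional subspace and let $\Omega=(E\cap\C)^n$. For $a,b,\phi\in E$ we have, as distributions on $\Omega$,
\begin{align}
\partial_{i,a}\,p_b&=\partial_{i,b}\,p_a,\label{Eq:sym}\\
\partial_{i,a}\partial_{j,b}\,p_\phi&=\partial_{i,b}\partial_{j,a}\,p_\phi.\label{Eq:john}
\end{align}
Moreover, for $\chi\in C^\infty_c(\Omega)$ and $t\geq0$,
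\begin{equation}\label{Eq:shear}
\int_\Omega p_\phi(T_t\vu)\,(\partial_{1,b}-t\partial_{2,b})\chi(\vu)\,d\vu=\int_\Omega p_\phi(\vu)\,\partial_{1,b}\chi(\vu)\,d\vu.
\end{equation}
\end{lemma}

\begin{proof}
Fix a basis $(f_k)$ of $E$ and write $u_i=\sum_ku_{ik}f_k$. The payoff $U_i=\sum_ku_{ik}\,p_{f_k}$ is measurable and locally bounded. By non-manipulability it is convex in $u_i$, with subgradient $a\mapsto p_a(\vu)$. Hence $\partial_{i,a}U_i=p_a$, and (\ref{Eq:sym}) follows. Applying (\ref{Eq:sym}) three times gives
$$\partial_{i,a}\partial_{j,b}\,p_\phi=\partial_{i,a}\partial_{j,\phi}\,p_b=\partial_{i,b}\partial_{j,\phi}\,p_a=\partial_{i,b}\partial_{j,a}\,p_\phi.$$

Expanding $\partial_{1,\phi}U_1=p_\phi$ by the product rule and using (\ref{Eq:sym}), we find $\sum_ku_{1k}\,\partial_{1,f_k}p_\phi=0$. So, by (\ref{Eq:john}),
$$\sum_ku_{1k}\,\partial_{2,f_k}(\partial_{1,b}\,p_\phi)=\partial_{2,b}\sum_ku_{1k}\,\partial_{1,f_k}p_\phi=0.$$
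The vector field $\sum_ku_{1k}\partial_{2,f_k}$ is divergence free and generates the flow $T_t$. Therefore $\int p_\phi\,\partial_{1,b}(\chi\circ T_{-t})\,d\vu$ is constant for $t\geq0$. The change of variables $T_t$ turns this into (\ref{Eq:shear}).
\end{proof}

These identities concern finitely many moments of the settlement at a time. We now transfer them to its whole distribution. On a slice $\Sigma$, a \emph{test function} is a compactly supported function $\chi(\vu,x)$ on $\Sigma\times\D$ that is continuous together with all its derivatives in $\vu$.

\begin{proposition}\label{Prop:slice}
Let $\M$ be non-manipulable and let $t\geq0$. Let $\Sigma$ be a slice of degree $d$ such that $\vu$ and $T_t\vu$ are regular for Lebesgue almost all $\vu\in\Sigma$. Define positive measures on $\Sigma\times\D$ by
$$\nu=\M(\vu)(dx)\,d\vu,\qquad \nu_t=\M(T_t\vu)(dx)\,d\vu.$$
Then, for all $a,b\in X_d$ and all test functions $\chi$,
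\begin{align}
\int\partial_{i,a}\partial_{j,b}\,\chi\,d\nu&=\int\partial_{i,b}\partial_{j,a}\,\chi\,d\nu,\label{Eq:J}\\
\int(\partial_{1,b}-t\partial_{2,b})\chi\,d\nu_t&=\int\partial_{1,b}\,\chi\,d\nu.\label{Eq:S}
\end{align}
\end{proposition}

\begin{proof}
A partition of unity in $x$ and Weierstrass' theorem reduce the claim to $\chi=\chi_0(\vu)\phi(x)$, with $\phi$ a monomial. The case $\phi=1$ is trivial. Otherwise, let $\vg\in\Sigma$ and let $E$ be spanned by $X_d$, $g_1,\ldots,g_n$ and $\phi$. Choose a complement $Y$ of $X_d^n$ in $E^n$ and mollifiers $\rho_\delta$ on $Y$.

Apply (\ref{Eq:john}) and (\ref{Eq:shear}) to the function $\vu+\vec y\mapsto\chi_0(\vu)\rho_\delta(\vec y)$, where $\vu\in\Sigma$ and $\vec y\in Y$. All the derivatives are tangent to $\Sigma$, so they fall on $\chi_0$ only. Let $\delta\to0$. Regularity and dominated convergence give (\ref{Eq:J}) and (\ref{Eq:S}).
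\end{proof}

\section{Guiding Examples}\label{Sec3}

\begin{example}\label{Ex:dict}
A \emph{random dictatorship} selects $\hat u_i$ with a fixed probability $w_i$. It is non-manipulable and its settlements are efficient, but it is not acceptable.
\end{example}

\begin{example}\label{Ex:proposal}
A \emph{fixed proposal} $a\in\D$ is adopted if $u_i(a)>0$ for all $i$, and otherwise the {\it status quo} stands. This method is non-manipulable and improving. If $a\neq0$, it is efficient on a nonempty open set of profiles in two cases: when $n>m$ and $a\in\D^\circ$, and when $\D$ is a polytope and $a$ is a vertex.
\end{example}

\begin{example}\label{Ex:blind}
The \emph{blind direction method} draws a uniformly random line through $0$ and finds each party's best point of $\D$ on that line. If these points all lie on the same side of $0$, it selects the one nearest to $0$; otherwise it selects $0$. On each line this is a median rule \cite{Moulin80}, so the method is non-manipulable, and it is improving by concavity. It is one step of the Improving Direction Method \cite{EVH99}, with the direction chosen without consulting the parties.
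\end{example}

\begin{example}\label{Ex:three}
Let $a_1,a_2,a_3\in\D$ be noncollinear points with sum zero. By (\ref{Eq:tangent}), no utility is positive at all three. We can therefore give probability $1/2$ to each $a_j$ at which all utilities are positive, and the remaining probability to $0$. This method is non-manipulable and improving, although its weights add up to $3/2$. Related constructions on finite domains appear in \cite{Farace26}.
\end{example}

\section{Non-Manipulability Implies Inefficiency}\label{Sec4}

The next theorem says that, when $n\leq m$, the ideal points of Example \ref{Ex:dict} are essentially the only efficient interior settlements within reach. Example \ref{Ex:proposal} shows that neither $n\leq m$ nor the restriction to $\D^\circ$ can be dropped.

\begin{theorem}\label{Thm:zero}
Let $2\leq n\leq m$ and let $\M$ be a non-manipulable RNM. There are functions $w_i:\C\to[0,1]$ such that, at almost every profile $\vu$:
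\begin{enumerate}
\item[(i)] $\M(\vu)$ gives probability zero to $(\Par(\vu)\cap\D^\circ)\setminus\{\hat u_1,\ldots,\hat u_n\}$;
\item[(ii)] if $\hat u_i\in\D^\circ$, then its probability is $w_i(u_i)$;
\item[(iii)] if $\M$ is acceptable, then $\M(\vu)(\Par(\vu)\cap\D^\circ)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x\in\D^\circ$ be efficient and not an ideal point. The gradients $\nabla u_i(x)$ are nonzero and have a vanishing convex combination. Take a minimal subfamily with this property and relabel it as $1,\ldots,k$, where $2\leq k\leq m$. By minimality, all the coefficients are positive and any $k-1$ of these gradients are linearly independent. So there are a coordinate function $b(x)=x_l$ and a coordinate projection $\pi:\RR^m\to\RR^k$ for which
$$y(\vu,x):=\det(\pi\nabla b,\pi\nabla u_2(x),\ldots,\pi\nabla u_k(x))\neq0.$$
There are finitely many choices of the subfamily, of $b$ and of $\pi$. Fix one, and let
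$$B=\Big\{(\vu,x)\;\Big|\;y(\vu,x)\neq0,\ \ \nabla u_1(x)=-\sum_{i=2}^kr_i\nabla u_i(x)\mbox{ with all }r_i>0\Big\}.$$
The $r_i$ are uniquely determined, continuous functions on the Borel set $B$.

By Lemmas \ref{Lem:fubini} and \ref{Lem:regular}(b), Proposition \ref{Prop:slice} applies, for all integers $t\geq0$, to the slice of degree one through almost every profile. By Lemma \ref{Lem:fubini} again, it suffices to prove that $\nu(B)=0$ on such a slice.

Put
$$z(\vu,x)=\det(\pi\nabla u_1(x),\ldots,\pi\nabla u_k(x)).$$
On $B$ we have $z=0$, $\partial_{1,b}z=y$ and $\partial_{2,b}z=r_2\,y$. Choose $\eta\in C^\infty_c(\RR)$ with $\eta'(0)=1$. For a test function $\chi$, let $\chi_\eps=\eps\,\eta(z/\eps)\,\chi$. As $\eps\to0$,
$$\partial_{i,b}\chi_\eps=\eta'(z/\eps)\,\chi\,\partial_{i,b}z+O(\eps)\;\longrightarrow\;\mathbf 1_{\{z=0\}}\,\chi\,\partial_{i,b}z$$
pointwise and boundedly. Thus (\ref{Eq:S}) gives
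$$\int_{\{z=0\}}\chi\,(\partial_{1,b}z-t\,\partial_{2,b}z)\,d\nu_t=\int_{\{z=0\}}\chi\,\partial_{1,b}z\,d\nu.$$
Since $\chi$ is arbitrary, this is an equality of signed Radon measures. Restricting it to $B$ and dividing by $y$, we obtain
\begin{equation}\label{Eq:sign}
\nu=(1-t\,r_2)\,\nu_t\qquad\mbox{on }B.
\end{equation}
Both $\nu$ and $\nu_t$ are positive, so $\nu(B\cap\{r_2>1/t\})=0$. Letting $t\to\infty$ gives $\nu(B)=0$.

(ii) We treat party $1$. Let $Z=\{(\vu,x)\mid\nabla u_1(x)=0\}$ and
$$\omega(\vu)=\M(\vu)(\{x\in\D\mid\nabla u_1(x)=0\}).$$
When $\hat u_1\in\D^\circ$, this is the probability of $\hat u_1$. Work on a slice of degree $d$ on which almost all profiles are regular. Fix $j\neq1$ and a coordinate $l$, and choose $\eta\in C_c^\infty(\RR^m)$ whose gradient at $0$ is the $l$-th unit vector.

Apply (\ref{Eq:J}), with $i=1$ and $a=x_l$, to $\eps\,\eta(\nabla u_1(x)/\eps)\,\chi$. The factor multiplying $\chi$ does not depend on $u_j$, so it is differentiated at most once. Letting $\eps\to0$ as above, we get
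\begin{equation}\label{Eq:atoms}
\int_Z\partial_{j,b}\,\chi\,d\nu=\int_Z\partial_{j,x_l}\Big(\frac{\partial b}{\partial x_l}\,\chi\Big)\,d\nu\qquad(b\in X_d).
\end{equation}
If $b$ is a coordinate function, then, as $m\geq2$, we can choose $l$ with $\partial b/\partial x_l=0$. So the left side vanishes for all coordinate functions $b$ and all $\chi$. It follows that the right side always vanishes. Taking $\chi$ independent of $x$, we find that $\partial_{j,b}\,\omega=0$ on the slice for all $j\neq1$ and $b\in X_d$.

Slices are convex and $d$ is arbitrary. Hence, by Lemma \ref{Lem:fubini}, almost every $\vu$ is regular and satisfies
\begin{equation}\label{Eq:indep}
\omega(u_1,u_2+c_2,\ldots,u_n+c_n)=\omega(\vu)
\end{equation}
for all polynomials $c_j\in X$ with rational coefficients such that $u_j+c_j\in\C$.

For such a $\vu$, the profiles in (\ref{Eq:indep}) are dense in $\{u_1\}\times\C^{n-1}$. On this set, $\omega$ is the probability of a fixed closed set, so it is upper semicontinuous at every regular profile. Therefore $\omega(\vu)$ is the minimum of $\omega$ over the regular profiles with first entry $u_1$. This minimum depends on $u_1$ only, and we call it $w_1(u_1)$. For the remaining $u_1$ we put $w_1(u_1)=0$.

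(iii) Almost every $\vu$ satisfies (\ref{Eq:indep}) and $\nabla u_1(0)\neq0$. Suppose that $\hat u_1\in\D^\circ$, so that $\hat u_1\neq0$. Let $v=u_2+c_2$, with $c_2$ rational and linear. By acceptability and (\ref{Eq:indep}),
$$0\leq p_v(v,\vu_{-2})\leq\omega(\vu)\,v(\hat u_1)+\max_\D v.$$
Let $c_2(x)$ tend to $-\nabla u_2(0)\cdot x$. By (\ref{Eq:tangent}), $\max_\D v$ tends to zero and $v(\hat u_1)$ tends to a negative number. Hence $\omega(\vu)=0$. The same holds for every party, and (i) completes the proof.
\end{proof}

In particular, the question of \cite{BM12a} has a negative answer for any number of parties, even if they can commit themselves before the draw.

\begin{corollary}\label{Cor:imp}
For all $n,m\geq2$, no non-manipulable and acceptable RNM satisfies $\M(\vu)(\Par(\vu))>0$ at every profile.
\end{corollary}

\begin{proof}
Apply Theorem \ref{Thm:zero} to the $2$-party method $\M(u,v,\ldots,v)$. If $\hat f\in\D^\circ$, then $\Par(u,v)\subset\D^\circ$ for all $(u,v)$ near $(f,f)$. A nonempty open set is not negligible.
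\end{proof}

\section{Improving Methods Move along Rays}\label{Sec5}

Theorem \ref{Thm:zero} does not say how close to the Pareto frontier a method can come. For improving methods we can address this by describing their structure.

Let $\Sph$ be the unit sphere of $\RR^m$. A \emph{cone} is a subset of $\RR^m\setminus\{0\}$ invariant under positive dilations, and we identify it with its trace on $\Sph$. The \emph{law of the direction}, $\sigma_{\vu}$, is the measure on $\Sph$ given by $\sigma_{\vu}(K)=\M(\vu)(K\cap\D)$. For $\theta\in\Sph$, let $R_\theta=\{r\theta\mid r\geq0\}\cap\D$.

\begin{definition}
A \emph{ray method} along $\theta$ is a non-manipulable and improving RNM that is carried by $R_\theta$ and depends only on the restrictions of the utilities to $R_\theta$. A \emph{direction weight} is a positive Borel measure on $\Sph$ that gives mass at most $1$ to each open hemisphere.
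\end{definition}

Averaging over the hemispheres shows that a direction weight has total mass at most $2$. In Example \ref{Ex:blind} the weight is uniform with mass $2$, and in Example \ref{Ex:three} it consists of three atoms of mass $1/2$.

\begin{theorem}\label{Thm:rays}
Let $n,m\geq2$ and let $\M$ be a non-manipulable and improving RNM. There are a direction weight $\mu$ and ray methods $\M_\theta$, $\theta\in\Sph$, such that
\begin{equation}\label{Eq:rays}
\int f\,d\M(\vu)=\int_\Sph\Big(\int f\,d\M_\theta(\vu)\Big)\,\mu(d\theta)
\end{equation}
for all continuous $f$ with $f(0)=0$ and all regular profiles $\vu$, hence at almost every profile. At every profile, regular or not, and for the same $f$,
\begin{equation}\label{Eq:bound}
p_f(\vu)\leq\int_\Sph\max_{R_\theta}f\;\mu(d\theta)\qquad\mbox{and}\qquad\sigma_{\vu}\leq\mu.
\end{equation}
Conversely, given any direction weight and any family of ray methods, there is a non-manipulable and improving RNM that satisfies (\ref{Eq:rays}) whenever the inner integral is $\mu$-measurable in $\theta$.
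\end{theorem}

To prove it, we show that $\M$ remains non-manipulable when all settlements outside a given cone are replaced by the {\it status quo}. A party can make this replacement itself, by vetoing those settlements. We need to know that the vetoed probability does not reappear inside the cone (Subsection \ref{Sec5.1}) or on its boundary (Subsection \ref{Sec5.2}). In both subsections $\M$ is non-manipulable and improving.

\subsection{Locality of Vetoes}\label{Sec5.1}

Let $K=\{\ell_1>0,\ldots,\ell_r>0\}$, with the $\ell_j$ linear, be a nonempty open polyhedral cone. Its \emph{veto function} is
$$\kappa_K=\sum_j\min(\ell_j,0)^3\in X.$$
It is concave, vanishes on $\overline K$ and is negative elsewhere. If a party declares $u+k\kappa_K$, then the settlement satisfies $\kappa_K\geq-\|u\|_\infty/k$. For large $k$ the settlement therefore lies in any prescribed neighborhood of $\overline K\cap\D$.

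\begin{lemma}\label{Lem:local}
Let $k\geq0$. If $\vu$ and $\vu'=(u_i+k\kappa_K,\vu_{-i})$ are regular, then $\M(\vu)$ and $\M(\vu')$ coincide on $K$.
\end{lemma}

\begin{proof}
Fix $y\in K\cap\D$ and let $I$ be the segment from $\vu$ to $\vu'$. For $\theta\in\Sph\setminus K$ and $0<\delta<|y|$, put
$$K_\theta=\{x\neq0:\ |x/|x|-\theta|<\delta\},\qquad Y_\theta=\{x:\ |x-y|<\delta\}.$$
We claim that $\delta=\delta(\theta)$ can be chosen with the following property. Let $\phi,\psi\in X$ vanish outside $K_\theta$ and $Y_\theta$ respectively. Let $E$ be any finite-dimensional subspace containing $X_1$, $u_1,\ldots,u_n$, $\kappa_K$, $\phi$ and $\psi$. Then the distribution
$$G=\partial_{i,\phi}\,p_\psi=\partial_{i,\psi}\,p_\phi$$
vanishes near $I$ in $\Omega=(E\cap\C)^n$.

The two expressions for $G$ agree by (\ref{Eq:sym}). Since $\M$ is improving, $G$ vanishes on any open set of profiles at which a given party's utility is negative throughout $K_\theta\cap\D$. The same holds with $Y_\theta$ in place of $K_\theta$.

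Suppose first that $\theta=-y/|y|$. Take a party $j\neq i$, whose utility is constant along $I$. If $u_j(y)<0$, then for small $\delta$ all utilities near $u_j$ are negative on $Y_\theta\cap\D$. Otherwise (\ref{Eq:tangent}) gives $\nabla u_j(0)\cdot\theta<0$, and for small $\delta$ all utilities near $u_j$ are negative on $K_\theta\cap\D$. The claim follows in this case.

In the remaining case $\theta$ and $y$ are linearly independent. Choose linear functions $a,b$ with
$$a(\theta)=b(y)=1,\qquad a(y)=b(\theta)=0,$$
and choose $\delta$ with $\delta(|\nabla a|+|\nabla b|)\leq1/4$. By (\ref{Eq:tangent}), every profile $\vv$ in the support of $G$ satisfies, for every $j$,
\begin{equation}\label{Eq:supp}
\nabla v_j(0)\cdot\theta\geq-\delta|\nabla v_j(0)|,\qquad\nabla v_j(0)\cdot y\geq-\delta|\nabla v_j(0)|.
\end{equation}
Let $G_\eps$ be a mollification of $G$. Its domain, like $\Omega$, is invariant under adding linear functions to the utilities. Since $p_\psi$ is bounded, so are $G_\eps$ and each of its derivatives. For $\vv$ in this domain and $s,t\in\RR^2$, put
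$$H(s,t)=G_\eps(v_1+s_1a+s_2b,\;v_2+t_1a+t_2b,\;v_3,\ldots,v_n).$$
By (\ref{Eq:john}), $\partial_{s_1}\partial_{t_2}H=\partial_{s_2}\partial_{t_1}H$ on $\RR^4$.

By (\ref{Eq:supp}), on the support of $H$ we have $\min(s_1,s_2)\geq-\frac14|s|_\infty-C$ for some constant $C$. Hence $s_1+s_2\geq\frac12|s|_\infty-C'$ there, and the same holds for $t$. So $e^{-(s_1+s_2+t_1+t_2)}H$ is a Schwartz function. The equation for $H$ says that its Fourier transform is annihilated by the nonzero polynomial
$$(1+\mathrm i\xi_1)(1+\mathrm i\xi_4)-(1+\mathrm i\xi_2)(1+\mathrm i\xi_3).$$
The transform is continuous, so it is zero. Thus $H=0$, and $G=0$ on $\Omega$. This proves the claim.

Now cover the compact set $\Sph\setminus K$ by finitely many cones $K_\theta$. A smooth partition of unity in the direction writes $\kappa_K$ as a finite sum of functions, each vanishing outside one of these cones. They belong to $X$, because they are $C^2$ away from $0$ and homogeneous of degree three.

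If $\psi\in X$ vanishes outside the intersection of the corresponding balls $Y_\theta$, the claim gives $\partial_{i,\kappa_K}p_\psi=0$ near $I$, for a suitable $E$. So $p_\psi$ takes equal values at the two ends of almost every translate of $I$ close to $I$. By regularity, $p_\psi(\vu)=p_\psi(\vu')$. Hence the two measures coincide near $y$, and $y$ was arbitrary.
\end{proof}

\subsection{Thin Wedges}\label{Sec5.2}

Let $\overline\C$ be the uniform closure of $\C$. By mollification, it contains every minimum of finitely many affine functions that vanishes at $0$.

We shall twice use the following \emph{limit construction}. Let $Q$ be a non-manipulable and improving method on $A_1\times\cdots\times A_n$, where each $A_i$ is dense in $\C$. For each $i$ and $f\in\overline\C$, fix a sequence $f^{i,k}\in A_i$ converging uniformly to $f$. Define
$$\overline Q(f_1,\ldots,f_n)=\lim_kQ(f_1^{1,k},\ldots,f_n^{n,k}),$$
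where the limit is taken in the compact space $\Delta(\D)$ along a fixed free ultrafilter. The incentive constraints and the equalities $\int\min(f_i^{i,k},0)\,dQ=0$ pass to the limit. So $\overline Q$ is non-manipulable and improving on $\overline\C^{\,n}$. For $Q=\M$ we use constant sequences when $f\in\C$, so that $\overline\M$ extends $\M$.

\begin{lemma}\label{Lem:wedge}
Let $\alpha,\beta$ be linearly independent linear functions, and let $W(\tau,\delta)=\{x:\ |\beta(x)-\tau\alpha(x)|<\delta\alpha(x)\}$. Then
$$\gamma(\tau):=\lim_{\delta\downarrow0}\ \sup_{\vu\ \mathrm{regular}}\int_{W(\tau,\delta)}\alpha\,d\M(\vu)$$
is zero for all but countably many $\tau\in\RR$.
\end{lemma}

\begin{proof}
Fix $c>0$ and call $\tau$ \emph{heavy} if $\gamma(\tau)>c$. We show that there are finitely many heavy numbers.

Let $\tau$ be heavy and let $f_k=\alpha-k|\beta-\tau\alpha|$. We first show that
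\begin{equation}\label{Eq:heavy}
\int\alpha\,d\overline\M(f_k,\ldots,f_k)\geq\int f_k\,d\overline\M(f_k,\ldots,f_k)\geq c.
\end{equation}
Let $W=W(\tau,\delta)$ with $\delta<1/k$, and take a regular $\vu$ with $\int_W\alpha\,d\M(\vu)>c$. This inequality persists near $\vu$, because $\alpha\mathbf 1_W$ is lower semicontinuous. By Lemma \ref{Lem:regular}(b), we may therefore assume that all the profiles $(u_1+j\kappa_W,\vu_{-1})$, $j=0,1,\ldots$, are regular.

By Lemma \ref{Lem:local} their lotteries agree on $W$. A limit point $L$ of these lotteries is carried by $\overline W$ and satisfies $\int\alpha\,dL=\int\max(\alpha,0)\,dL\geq c$. Thus $\int f_k\,dL\geq(1-k\delta)c$. Applying (\ref{Eq:unan}) to $\overline\M$ and letting $\delta\to0$ proves (\ref{Eq:heavy}).

Next we embed a bilateral trade problem, in the spirit of \cite{HR87}, in the $2$-party method $\overline\M(u,v,\ldots,v)$. For $s<t$, give the two parties the utilities $\beta-s\alpha$ and $t\alpha-\beta$. Let $U(s,t)\geq0$ and $V(s,t)\geq0$ be their payoffs, and let $q(s,t)$ be the expectation of $\alpha$. Then
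$$U(s,t)+V(s,t)=(t-s)\,q(s,t),$$
so $q\geq0$. By non-manipulability, $U$ is convex in $s$ with subgradient $-q$, and $V$ is convex in $t$ with subgradient $q$. Hence $q$ does not increase when the interval $(s,t)$ shrinks, and
\begin{equation}\label{Eq:envelope}
U(s,t)\geq\int_s^tq(s',t)\,ds',\qquad V(s,t)\geq\int_s^tq(s,t')\,dt'.
\end{equation}

We claim that $q(s,t)\geq rc$ whenever $(s,t)$ contains $r$ heavy numbers. Since $q\leq\max_\D\alpha$, this will finish the proof.

For $r=1$, let $\tau\in(s,t)$ be heavy, and suppose that the first party declares $f_k$, with $k$ large. Whatever the second declares, the settlement satisfies $|\beta-\tau\alpha|\leq\alpha/k$. On that set the true utilities differ from $(\tau-s)\alpha$ and $(t-\tau)\alpha$, respectively, by at most $\alpha/k$. By (\ref{Eq:heavy}), the second party could secure $(t-\tau-1/k)c$ by declaring $f_k$ too. So, when it tells the truth, the expectation of $\alpha$ is at least
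$$c\,\frac{t-\tau-1/k}{t-\tau+1/k}.$$
The first party's deviation earns at least $\tau-s-1/k$ times this amount. Letting $k\to\infty$ gives $U\geq(\tau-s)c$. Symmetrically $V\geq(t-\tau)c$, and hence $q\geq c$.

For $r\geq2$, let $\tau_1<\cdots<\tau_r$ be heavy numbers in $(s,t)$. Use the induction hypothesis in (\ref{Eq:envelope}), for $s',t'\in(\tau_1,\tau_r)$. It gives
$$U\geq c\sum_j(\tau_j-\tau_1),\qquad V\geq c\sum_j(\tau_r-\tau_j).$$
Therefore $(t-s)\,q(s,t)\geq rc\,(\tau_r-\tau_1)$. Shrinking $(s,t)$ towards $[\tau_1,\tau_r]$ and using the monotonicity of $q$ proves the claim.
\end{proof}

\subsection{The Decomposition}\label{Sec5.3}

\begin{proof}[Proof of Theorem \ref{Thm:rays}]
\emph{Step 1: a countable family of profiles.} By Lemma \ref{Lem:wedge}, there is a countable dense set $\Theta\subset\RR$ on which $\gamma$ vanishes for all the pairs $\alpha=\pm x_l$, $\beta=x_j$ with $j\neq l$. A \emph{box} is a cone
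$$K=\{x\mid s_j\alpha(x)<x_j<t_j\alpha(x)\mbox{ for all }j\neq l\},$$
where $\alpha=\pm x_l$ and $s_j<t_j$ belong to $\Theta$.

Let $\Lambda$ be a countable dense additive subgroup of $X$ containing the veto functions of all boxes. By Lemma \ref{Lem:regular}(b), we can choose $\vg\in X^n$ so that every profile in
$$A=A_1\times\cdots\times A_n,\qquad A_i=(g_i+\Lambda)\cap\C,$$
is regular.

\emph{Step 2: the effect of a veto.} Let $\vu\in A$, let $K$ be a box and let $f$ be continuous with $f(0)=0$. We claim that
\begin{equation}\label{Eq:cut}
\lim_{k\to\infty}p_f(u_i+k\kappa_K,\vu_{-i})=\int_Kf\,d\M(\vu),
\end{equation}
where $k$ runs through the integers. By Lemma \ref{Lem:local}, the contribution of $K$ to the left side equals the right side for every $k$.

Fix $r>0$. On $\overline K\cap\{|x|\geq r\}$ we have $\alpha>c_r$ for some $c_r>0$. Consider the union of $K$, the ball $\{|x|<r\}$, and the sets $W(\tau,\delta)\cap\{\alpha>c_r\}$ associated with the $2(m-1)$ faces of $K$. It is a neighborhood of $\overline K$, so it contains the settlement for large $k$. By the choice of $\Theta$, the probability of the sets associated with the faces tends to zero with $\delta$, uniformly over regular profiles. The contribution of the ball tends to zero with $r$. This proves (\ref{Eq:cut}).

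\emph{Step 3: incentives hold cone by cone.} Let $\vu\in A$, $v\in A_i$ and $\kappa=\kappa_K$. Since $\kappa\leq0$ and $\M$ is non-manipulable,
$$p_{u_i}(u_i+k\kappa,\vu_{-i})\geq p_{u_i+k\kappa}(u_i+k\kappa,\vu_{-i})\geq p_{u_i+k\kappa}(v+k'\kappa,\vu_{-i}).$$
Let $k'\to\infty$ and then $k\to\infty$. By (\ref{Eq:cut}), and since $\kappa=0$ on $K$,
\begin{equation}\label{Eq:coneIC}
\int_Ku_i\,d\M(\vu)\geq\int_Ku_i\,d\M(v,\vu_{-i}).
\end{equation}
The sets $\{x_j=\tau\alpha,\ \alpha>0\}$ with $\tau\in\Theta$ have probability zero at regular profiles. Up to these sets, every open cone in $\{\alpha>0\}$ is a countable disjoint union of boxes. The $2m$ half-spaces $\{\alpha>0\}$ cover $\RR^m\setminus\{0\}$. By outer regularity, (\ref{Eq:coneIC}) therefore holds for every Borel cone $K$.

\emph{Step 4: the direction weight.} Let $\mu$ be the least measure dominating all the $\sigma_{\vu}$ with $\vu\in A$. Explicitly,
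$$\mu(K)=\sup\sum_{j=1}^r\sigma_{\vu^j}(K_j),$$
the supremum being over finite Borel partitions $K_1,\ldots,K_r$ of $K$ and profiles $\vu^j\in A$.

Consider such data for $K=\{\ell>0\}$, with $\ell$ linear. Put $f=\min(k\ell,1)$ and take $\vv\in A$ with $\|v_i-f\|_\infty\leq\eps$ for all $i$. Pass from $\vu^j$ to $\vv$ one party at a time. By (\ref{Eq:coneIC}), each step lowers the integral of $f$ over $K_j$ by at most $2\eps$. Summing over $j$,
$$1\geq\sum_j\int_{K_j}f\,d\M(\vv)\geq\sum_j\int_{K_j}f\,d\M(\vu^j)-2nr\eps.$$
Letting $\eps\to0$ and then $k\to\infty$ gives $\sum_j\sigma_{\vu^j}(K_j)\leq1$. So $\mu$ is a direction weight.

\emph{Step 5: the ray methods.} For $\vu\in A$ we have $\sigma_{\vu}\leq\mu$. Disintegration with respect to the direction thus writes the restriction of $\M(\vu)$ to $\D\setminus\{0\}$ as a $\mu$-integral of subprobability measures on the sets $R_\theta\setminus\{0\}$. Placing the missing mass at $0$, we obtain $Q_\theta(\vu)\in\Delta(R_\theta)$ with
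\begin{equation}\label{Eq:disint}
p_f(\vu)=\int_\Sph\Big(\int f\,dQ_\theta(\vu)\Big)\mu(d\theta)
\end{equation}
for all bounded Borel $f$ with $f(0)=0$.

There are countably many constraints on $A$, and (\ref{Eq:coneIC}) holds for all Borel cones. So $Q_\theta$ is non-manipulable and improving on $A$ for $\mu$-almost every $\theta$. For the other $\theta$, redefine $Q_\theta$ to select $0$ always.

Apply the limit construction to $Q_\theta$, choosing the sequences $f^{i,k}$ as functions of $f|_{R_\theta}$ alone and requiring uniform convergence only on $R_\theta$. This suffices, because $Q_\theta$ is carried by $R_\theta$. The result, restricted to $\C^n$, is a ray method $\M_\theta$.

\emph{Step 6: the other profiles.} Let $\vu\in\C^n$ and $\phi\in X$. For small $s>0$, choose $\vu^\pm\in A$ with $\|u_i^\pm-(u_i\pm s\phi)\|\leq s^2$ for all $i$. The proof of Lemma \ref{Lem:regular}(a) applies to $Q_\theta$ on $A$, with the uniform norm on $R_\theta$. Use it to compare $\vu^\pm$ with the profiles that define $\M_\theta(\vu)$. In the limit we get, for every $\theta$,
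$$\int\phi\,dQ_\theta(\vu^-)-2ns\leq\int\phi\,d\M_\theta(\vu)\leq\int\phi\,dQ_\theta(\vu^+)+2ns.$$
The outer terms are measurable in $\theta$, with integrals $p_\phi(\vu^\pm)\pm2ns\,\mu(\Sph)$. If $\vu$ is regular, both integrals tend to $p_\phi(\vu)$ as $s\to0$. Then the middle term is $\mu$-measurable and has integral $p_\phi(\vu)$. Uniform approximation of $f$ by elements of $X$ gives (\ref{Eq:rays}).

For arbitrary $\vu$, Lemma \ref{Lem:regular}(a) and (\ref{Eq:disint}) give
$$p_\phi(\vu)\leq p_\phi(\vu^+)+2ns\leq\int_\Sph\max_{R_\theta}\phi\;\mu(d\theta)+2ns.$$
This yields the first inequality in (\ref{Eq:bound}). For the second, take $f(x)=\rho(x/|x|)\min(k|x|,1)$, with $\rho\geq0$ continuous, and let $k\to\infty$.

\emph{Step 7: the converse.} By the Hahn--Banach theorem, extend the $\mu$-integral to a positive linear functional $J$ on all bounded functions on $\Sph$. For continuous $f$, put
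$$L_{\vu}(f)=f(0)+J\Big(\theta\mapsto\int(f-f(0))\,d\M_\theta(\vu)\Big).$$
By (\ref{Eq:tangent}), $\M_\theta(\vu)$ selects $0$ unless $\nabla u_1(0)\cdot\theta>0$, and these directions have $\mu$-mass at most $1$. Hence $L_{\vu}(f)\geq0$ for $f\geq0$. Also $L_{\vu}(1)=1$, so $L_{\vu}$ is a probability measure $\M(\vu)$. Applying $J$ to the incentive constraints of the $\M_\theta$ shows that $\M$ is non-manipulable. Taking $f=\min(u_i,0)$ shows that it is improving.
\end{proof}

The bound on directions is not confined to concave profiles.

\begin{proposition}\label{Prop:quasi}
Let $\M$ be non-manipulable and improving on the class of all continuous quasi-concave utilities that vanish at $0$ and have a unique maximizer. Let $\mu$ be the direction weight of its restriction to $\C^n$. Then $\sigma_{\vu}\leq\mu$ at every profile of the larger class.
\end{proposition}

\begin{proof}
For $f\in\C$ and $0<\eps<1$, the function $g=\max(f,\eps f)$ is admissible and equals $f$ wherever it is nonnegative. By (\ref{Eq:unan}), the improving property and (\ref{Eq:bound}),
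$$p_g(\vu)\leq p_g(g,\ldots,g)=p_f(g,\ldots,g)\leq p_f(f,\ldots,f)\leq\int_\Sph\max_{R_\theta}f\;\mu(d\theta).$$
Letting $\eps\to0$ gives the same bound for $p_{\max(f,0)}(\vu)$, and it extends to all $f\in\overline\C$. Take $f=\min(1,k\ell_1,\ldots,k\ell_r)$ and let $k\to\infty$. We get $\sigma_{\vu}(K)\leq\mu(K)$ for every open polyhedral cone $K$. Using boxes whose faces are null for both measures, we pass to all Borel cones as in Step 3.
\end{proof}

\section{The Actual Loss}\label{Sec6}

We measure the loss in the case most favorable to a negotiator, where the parties have no conflict at all. For $a\in\D\setminus\{0\}$, let
$$u^a(x)=|a|^2-|x-a|^2.$$
If all parties have this utility, the efficient settlement $a$ gives each of them $|a|^2$. The \emph{realized share} of $\M$ is
$$\varrho(a)=p_{u^a}(u^a,\ldots,u^a)/|a|^2.$$

\begin{theorem}\label{Thm:loss}
Let $n,m\geq2$, and suppose that $\D$ contains the closed ball of radius $r>0$ centered at $0$. Let $\M$ be a non-manipulable and improving RNM.
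\begin{enumerate}
\item[(i)] There is $a$ with $|a|=r$ and $\varrho(a)\leq1/m$. The blind direction method has $\varrho(a)=1/m$ whenever $0<|a|\leq r$.
\item[(ii)] Let $u^a_k=u^a-k\operatorname{dist}(\cdot,\RR a)^2$, which still has maximum $|a|^2$ at $a$. For all $a\in\D\setminus\{0\}$ outside countably many rays, the common payoff at $(u^a_k,\ldots,u^a_k)$ tends to zero as $k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $|a|\leq r$ we have $\max_{R_\theta}u^a=\max(a\cdot\theta,0)^2$. The average of this quantity over the sphere $|a|=r$ is $r^2/(2m)$. Since $\mu(\Sph)\leq2$, the upper bound on $\varrho(a)$ given by (\ref{Eq:bound}) has average at most $1/m$.

The blind direction method selects $(a\cdot\theta)\theta$, with $\theta$ uniform on $\Sph$. Its payoff is the mean of $(a\cdot\theta)^2$, which is $|a|^2/m$.

(ii) The numbers $\max_{R_\theta}u^a_k$ are at most $|a|^2$ and tend to zero unless $\theta=a/|a|$. By (\ref{Eq:bound}), the upper limit of the payoffs is at most $|a|^2\mu(\{a/|a|\})$. A finite measure has countably many atoms.
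\end{proof}

The first bound does not disappear when very small incentives to lie are tolerated.

\begin{corollary}\label{Cor:approx}
Fix $n$, $\D$ and $r$ as in Theorem \ref{Thm:loss}. For every $\delta>0$ there is $\eps>0$ with the following property. If $\M$ is improving and no party $i$ can ever gain more than $\eps\|u_i\|_\infty$ by a false declaration, then $\varrho(a)\leq1/m+\delta$ for some $a$ with $|a|=r$.
\end{corollary}

\begin{proof}
Otherwise, take counterexamples $\M_k$ with $\eps=1/k$. Their pointwise limit along a free ultrafilter is non-manipulable and improving, and has $\varrho(a)\geq1/m+\delta$ whenever $|a|=r$. This contradicts Theorem \ref{Thm:loss}.
\end{proof}

\begin{remark}
An iterative protocol, together with a prescribed and possibly random behavior for each utility, induces an RNM. That RNM is improving if no step penalizes a party, as in \cite{EVH99,BM12b}. Suppose that it realizes more than $1/m$ of the gain for every $a$ with $|a|=r$. Then, by Theorem \ref{Thm:loss}, at some profile in $\C^n$ a party gains in expectation by behaving as if it had a different utility.
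\end{remark}

\section{Conclusions}

On the full class of $C^2$ utilities with negative definite Hessian, and with at least two issues, randomization does not remove the conflict identified in \cite{BM12a}. If $n\leq m$, a non-manipulable and acceptable method reaches an efficient interior settlement with probability zero at almost every profile. If the parties can reject the realized settlement, then for every $n\geq2$ a non-manipulable method is, at almost every profile, a superposition of one-issue methods with fixed weights. For a common quadratic loss around an interior {\it status quo}, the best share that such a method can guarantee is $1/m$.

We have not classified the one-issue methods that appear in Theorem \ref{Thm:rays}. We also leave open how closely an acceptable method, when it is not improving, can approach the Pareto frontier, and how $\eps$ depends on $\delta$ in Corollary \ref{Cor:approx}.

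\begin{thebibliography}{BBvdS98}

\bibitem[BBvdS98]{BBS98}
S.~Barber\`a, A.~Bogomolnaia and H.~van der Stel.
Strategy-proof probabilistic rules for expected utility maximizers.
\emph{Mathematical Social Sciences}, 35:89--103, 1998.

\bibitem[BJ94]{BJ94}
S.~Barber\`a and M.~O. Jackson.
A characterization of strategy-proof social choice functions for economies with pure public goods.
\emph{Social Choice and Welfare}, 11:241--252, 1994.

\bibitem[BJ95]{BJ95}
S.~Barber\`a and M.~O. Jackson.
Strategy-proof exchange.
\emph{Econometrica}, 63:51--87, 1995.

\bibitem[BM12a]{BM12a}
L.~Barzanti and M.~Mastroleo.
On the actual inefficiency of efficient negotiation methods.
arXiv:1201.5478, 2012.

\bibitem[BM12b]{BM12b}
L.~Barzanti and M.~Mastroleo.
An improved two-party negotiation over continues issues method secure against manipulatory behavior.
arXiv:1206.1783, 2012.

\bibitem[CW26]{CW26}
S.~Chen and P.~Wang.
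Strategy-proof choice on strictly convex frontiers.
arXiv:2609.26302, 2026.

\bibitem[DPS02]{DPS02}
B.~Dutta, H.~Peters and A.~Sen.
Strategy-proof probabilistic mechanisms in economies with pure public goods.
\emph{Journal of Economic Theory}, 106:392--416, 2002.

\bibitem[EVH99]{EVH99}
H.~Ehtamo, M.~Verkama and R.~P. H\"am\"al\"ainen.
How to select fair improving directions in a negotiation model over continuous issues.
\emph{IEEE Transactions on Systems, Man, and Cybernetics, Part C}, 29:26--33, 1999.

\bibitem[Far26]{Farace26}
G.~Farace.
Rows and columns: Gibbard's theorems on restricted domains.
arXiv:2612.31716, 2026.

\bibitem[Gal21]{Galichon21}
A.~Galichon.
Fritz John's equation in mechanism design.
arXiv:2108.10538, 2021.

\bibitem[Gib77]{Gibbard77}
A.~Gibbard.
Manipulation of schemes that mix voting with chance.
\emph{Econometrica}, 45:665--681, 1977.

\bibitem[HR87]{HR87}
K.~M. Hagerty and W.~P. Rogerson.
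Robust trading mechanisms.
\emph{Journal of Economic Theory}, 42:94--107, 1987.

\bibitem[HSY92]{HSY92}
B.~R. Hunt, T.~Sauer and J.~A. Yorke.
Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces.
\emph{Bulletin of the American Mathematical Society}, 27:217--238, 1992.

\bibitem[HW90]{HW90}
L.~Hurwicz and M.~Walker.
On the generic nonoptimality of dominant-strategy allocation mechanisms: a general theorem that includes pure exchange economies.
\emph{Econometrica}, 58:683--704, 1990.

\bibitem[Hyl80]{Hylland80}
A.~Hylland.
Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies.
Mimeo, University of Oslo, 1980.

\bibitem[Joh38]{John38}
F.~John.
The ultrahyperbolic differential equation with four independent variables.
\emph{Duke Mathematical Journal}, 4:300--322, 1938.

\bibitem[Mou80]{Moulin80}
H.~Moulin.
On strategy-proofness and single peakedness.
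\emph{Public Choice}, 35:437--455, 1980.

\bibitem[Wal80]{Walker80}
M.~Walker.
On the nonexistence of a dominant strategy mechanism for making optimal public decisions.
\emph{Econometrica}, 48:1521--1540, 1980.

\bibitem[Zho91]{Zhou91}
L.~Zhou.
Impossibility of strategy-proof mechanisms in economies with pure public goods.
\emph{Review of Economic Studies}, 58:107--119, 1991.

\end{thebibliography}

\end{document}
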